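\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\A}{{\mathcal A}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\Pol}{{\mathcal P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\pPoA}{\mathrm{PoA}_{\mathrm{pure}}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}{Example}[section]

\begin{document}

\title{A Policy with Doubly Logarithmic Price of Anarchy\\ for Interval Scheduling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an interval scheduling game, each of $c$ players places the jobs of its own color on a time line. A machine then covers some of the jobs, serving one color at a time. If the machine always covers the largest possible weight, the price of anarchy is known to be $\Theta(c)$. We ask how much of this loss can be avoided by a different machine policy, when the machine cannot move jobs, cannot charge money, and does not know which placements are available to the players.

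We give a randomized polynomial-time policy with price of anarchy $O(\log\log c)$. The bound holds for all coarse correlated equilibria, with arbitrary lengths, weights and numbers of jobs per color, and with arbitrary finite strategy sets, such as those given by release times and due-dates in slotted time. The policy is non-wasteful: it never rejects a job that could be added to its schedule. For arbitrary strategy sets, we prove a matching lower bound of $\Omega(\log\log c)$ for all non-wasteful policies, and a lower bound of $\Omega(\sqrt{\log\log c})$ for all policies. Every deterministic policy has price of anarchy $\Omega(\sqrt c)$. For games with one job per color, a second policy guarantees that pure Nash equilibria exist and are within a constant factor of the optimum.

\vspace{0.2cm}
{\bf keywords:} Interval scheduling, Coordination mechanisms, Equilibrium inefficiency.
\end{abstract}

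\section{Introduction}

A base station that steers a beam can serve all users in one direction at once, while users in other directions have to wait. Ravindran Vijayalakshmi, Schr\"oder and Tamir~\cite{RST} model the resulting competition as an interval scheduling game. A direction is a color, a request is a job, and the player who owns a color chooses the times at which its jobs are requested. The station, which is the machine of the model, answers with a schedule of maximum weight. They show that this game can be very inefficient. With $c$ colors, the worst equilibrium, and in some games even the best one, obtains only an $O(1/c)$ fraction of the optimal weight.

The operator of the station has no control over the players, but it does choose the scheduler. A scheduler that is optimal for the submitted requests gives no reward to a player whose move would be useful only if many others moved too. It may therefore pay to give up some weight in every profile, so that the players settle on a better profile. The difficulty is that the machine does not know which jobs are able to move. It must do well if the submitted intervals are the only possible ones, and also if they hide a much better schedule.

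We consider three questions. First, can a deterministic policy remove the polynomial loss? Second, how much can a randomized policy achieve? Third, is there a loss that no policy can avoid? The answer to the first question is negative. For the other two, we show that with arbitrary finite strategy sets, the best price of anarchy of a non-wasteful policy is $\Theta(\log\log c)$.

\section{Model}

There is a time interval $[0,T)$, a set $\C$ of colors, and a set of $n$ jobs. Job $j$ has a color, a length $p_j>0$ and a weight $w_j>0$. Player $i\in\C$ owns the jobs of color $i$. A \emph{placement} $\sigma_i$ gives each of these jobs an interval $[s_j,s_j+p_j)\subseteq[0,T)$. The strategy set $\Sigma_i$ of player $i$ is a nonempty finite set of placements.

A set of placed jobs is \emph{conflict-free} if no two jobs of different colors in it overlap. For a set $X$ of placed jobs, $w(X)$ is its total weight, and $F(X)$ is the maximum weight of a conflict-free subset. We identify a profile $\sigma=(\sigma_i)_{i\in\C}$ with its set of placed jobs. A set attaining $F(\sigma)$ can be computed in polynomial time~\cite[Section 3]{RST}. The social optimum is $\OPT=\max F(\sigma)$, over all $\sigma\in\prod_i\Sigma_i$.

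A \emph{policy} $\Pol$ maps a profile to a distribution over conflict-free sets of jobs, the \emph{covered} jobs. It sees the colors, weights and submitted intervals, but not the sets $\Sigma_i$. The players know the policy, and its coins are tossed after they move. The utility $u_i(\sigma)$ is the expected covered weight of color $i$, and $\val(\sigma)=\sum_i u_i(\sigma)$. The machine of~\cite{RST} is a deterministic policy with $\val(\sigma)=F(\sigma)$.

A policy is \emph{non-wasteful} if the covered set is always an inclusion-maximal conflict-free set. It is \emph{fair} if any two single-job players whose jobs have the same interval and weight are covered with the same probability.

A distribution over profiles is a \emph{coarse correlated equilibrium} (CCE) if $\Ex[u_i(\sigma)]\ge\Ex[u_i(\sigma_i',\sigma_{-i})]$ for all $i$ and all $\sigma_i'\in\Sigma_i$. A CCE supported on one profile is a pure Nash equilibrium (NE). Mixed Nash equilibria, which exist in every finite game, are CCE, and so are the limits of no-regret learning. We write $\PoA(\Pol,c)$ for the supremum of $\OPT/\Ex[\val(\sigma)]$ over all games with at most $c$ players and all their CCE. The supremum over pure NE only is $\pPoA(\Pol,c)\le\PoA(\Pol,c)$. Logarithms are to base $2$.

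\begin{example}\label{ex:pile}
The following game is adapted from~\cite{RST}. Let $T=c-1\ge 3$. One player has a job of length $T$ and weight $3$. Each other player has a job of length and weight $1$, which may use any of the $T$ unit slots. If the machine maximizes the covered weight, then placing all unit jobs in $[0,1)$ is an NE of value $3$, whereas $\OPT=c-1$. Suppose that the machine instead ignores the long job with probability $1/2$. Then some unit job gains by moving to an empty slot, and this profile is no longer stable.
\end{example}

The example has two scales, and the machine can give half of its probability to each. In general, jobs are nested at many scales, and the machine has to decide from the profile alone which of them to encourage.

Two restricted classes of games appear below.
\begin{enumerate}
\item $\G_{single}$: every player owns one job.
\item $\G_{window}$: every job has an integral length, release time $r_j$ and due-date $d_j$, and $\Sigma_i$ consists of all placements with integral starting times in which each job lies in $[r_j,d_j)$.
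\end{enumerate}

\subsection{Our Results}

Theorem~\ref{thm:det} shows that every deterministic policy has pure price of anarchy at least $\sqrt{(c-1)/2}$, already in $\G_{single}\cap\G_{window}$. In $\G_{single}$, a small amount of randomness is enough for pure equilibria. Theorem~\ref{thm:single} gives a policy that covers an optimal set with probability $1-\epsilon$, under which better-response dynamics converges and every pure NE is within a factor $7/(1-\epsilon)$ of the optimum.

Our main result, Theorem~\ref{thm:main}, is a fair, non-wasteful, polynomial-time policy with $\PoA(\Pol,c)=O(\log\log c)$ in all games. The bound does not depend on the number of jobs, their lengths or their weights. We do not claim that this policy always has a pure NE, and we have not optimized the constant, which is large.

Theorem~\ref{thm:lower} shows that every non-wasteful policy has pure price of anarchy $\Omega(\log\log c)$, even if each player has two jobs and at most two strategies. Hence
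\[
\inf_{\Pol\text{ non-wasteful}}\PoA(\Pol,c)=\Theta(\log\log c).
\]
For policies that are also fair, the lower bound holds in $\G_{single}$. With no assumption on the policy we obtain $\Omega(\sqrt{\log\log c})$, so no policy achieves a constant. These lower bounds do not restrict the running time of the policy. The games they use do not belong to $\G_{window}$.

Finally, Theorem~\ref{thm:beams} extends the upper bound to any number of identical parallel machines, a setting proposed for study in~\cite{RST}.

\subsection{Related Literature}

The closest work is~\cite{RST}, which introduced the game and its variant with release times and due-dates. For the weight-maximizing machine, it bounds the price of anarchy by $c$, gives a lower bound of $(c-1)/2$ with one job per color, and shows that the price of stability can be arbitrarily close to $c/2$. We are not aware of an earlier policy with a sublinear guarantee for this game.

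Choosing a scheduling policy for the quality of its equilibria is the subject of \emph{coordination mechanisms}~\cite{CKN}; randomized policies appear, for example, in~\cite{CCGMO}. In that literature the players choose machines and minimize completion times. Our main upper bound is a smoothness argument in the sense of Roughgarden~\cite{Rou}.

Intervals have also been allocated with money. D\"utting and Kesselheim~\cite{DK} study the price of anarchy provable by smoothness in single-parameter auctions, and separate randomized from deterministic mechanisms for independent sets in interval graphs. There a player has a fixed interval and chooses a bid, whereas here the weights are fixed and the intervals are chosen. For buyers who arrive online and want intervals of length at most $L$, the optimal competitive ratio is $\Theta(\log L/\log\log L)$~\cite{CMT,IW}. Without money, agents may be asked to report their feasible options, from which the mechanism chooses~\cite{DG}. Our players commit to one option, as in delegation~\cite{HRS}, and the machine can only accept or reject each job.

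We borrow several techniques. The marking rule of Section~\ref{sec:single} is a variant of the local ratio method~\cite{BBFNS,YB}. Computing prices from a random sample of the players is a standard idea~\cite{GHW,DH}. The analysis in Section~\ref{sec:filter} adapts regularization and leave-one-out arguments~\cite{BE} and online-to-batch conversion~\cite{CCG}. The symmetry argument in Section~\ref{sec:lower} is in the spirit of one-inclusion graphs~\cite{HLW}.

\section{Deterministic Policies}

We first show that no deterministic policy handles Example~\ref{ex:pile} well. The obstacle is the familiar threshold problem of package auctions.

\begin{theorem}\label{thm:det}
For every deterministic policy $\Pol$ and every $c\ge3$, we have $\pPoA(\Pol,c)\ge\sqrt{(c-1)/2}$, already in $\G_{single}\cap\G_{window}$.
\end{theorem}
\begin{proof}
Take the game of Example~\ref{ex:pile}, and change the weight of the long job to $W=\sqrt{2(c-1)}$. Suppose that $\Pol$ rejects the long job in some profile in which the unit jobs use at most two slots. Shrink the window of every job to its interval in this profile. The policy sees the same input, so the new game has an NE of value at most $2$, and $\OPT\ge W$.

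Otherwise, the profile with all unit jobs in $[0,1)$ is an NE of the original game, since the long job stays covered after any deviation. Its value is $W$, and $\OPT\ge c-1$. In both cases the ratio is at least $\sqrt{(c-1)/2}$.
\end{proof}

\section{One Job per Color}\label{sec:single}

A player whose only job is never covered will move for any positive probability of being covered. The machine can therefore direct such players at almost no cost.

\begin{theorem}\label{thm:single}
For every $0<\epsilon<1/2$ there is a polynomial-time policy such that, in every game in $\G_{single}$, better-response dynamics converges to a pure NE, and every pure NE $\sigma$ satisfies $\OPT\le\frac{7}{1-\epsilon}\val(\sigma)$.
\end{theorem}
\begin{proof}
Rank the subsets of jobs by weight, breaking ties lexicographically. Let $\A(\sigma)$ be the highest ranked conflict-free set. Scan the jobs by non-decreasing length, with ties broken by index, and \emph{mark} job $j$ if $w_j$ exceeds the total weight of the previously marked jobs that overlap it. With probability $1-\epsilon$, the policy covers $\A(\sigma)$. Otherwise it draws one job uniformly. It covers that job alone if the job is marked and not in $\A(\sigma)$, and covers nothing if not. Thus each job is covered with probability $1-\epsilon$, $\epsilon/n$ or $0$.

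A job $j$ with a beneficial deviation is not in $\A(\sigma)$, so this set remains conflict-free after the move. If $j$ enters $\A$, the rank of $\A$ increases. If not, $\A$ is unchanged, $j$ becomes marked, and the marks of the jobs scanned before $j$ are unchanged. So the pair formed by the rank of $\A$ and the vector of marks increases lexicographically, and the dynamics converges.

Let $\sigma$ be an NE, and let $M$ be its set of marked jobs. Scan $M$ in reverse order, and keep each job that overlaps no job kept so far. A kept job outweighs all the jobs that it excludes, so $w(M)\le2F(\sigma)$.

Now fix an optimal profile and its covered set $O$. A job $j\in O\setminus(\A(\sigma)\cup M)$ has utility $0$, so it would not be marked after moving to its optimal interval. Hence $w_j$ is at most the weight of the jobs of $M$ that overlap this interval and are no longer than $j$. An interval overlaps at most two pairwise disjoint intervals that are at least as long as itself, so each job of $M$ is charged at most twice. Therefore $\OPT\le F(\sigma)+3w(M)\le7F(\sigma)$, while $\val(\sigma)\ge(1-\epsilon)F(\sigma)$.
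\end{proof}

This policy is wasteful and is not fair. By Theorem~\ref{thm:lower}(c), no policy that is both non-wasteful and fair has the same guarantee.

\section{Arbitrary Number of Jobs per Color}\label{sec:main}

In a general game, or in a mixed equilibrium, a player may already receive part of its weight, and a tiny probability no longer attracts it. The machine must then cover useful deviations with substantial probability.

\begin{theorem}\label{thm:main}
There is a fair, non-wasteful, randomized polynomial-time policy $\Pol$ with $\PoA(\Pol,c)=O(\log\log c)$ for $c\ge4$.
\end{theorem}

The policy builds about $\log\log c$ conflict-free sets and covers a random one. We will show that if $F(\sigma)$ is much smaller than $\OPT$, then the players, each deviating alone to its optimal placement, get a constant fraction of $\OPT$ into these sets. Section~\ref{sec:rounds} proves this with an error proportional to the \emph{total} submitted weight, which can be as large as $cF(\sigma)$. Section~\ref{sec:filter} gives a filter that reduces the total weight beforehand. Both steps use prices, but only as an internal device: nobody pays them.

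\subsection{Prices and Demands}

It is convenient to work with closed intervals. Replace every time $t$ by two consecutive points $t^-<t^+$, and identify $[s,f)$ with $[s^+,f^-]$. This preserves overlaps and inclusions.

A \emph{pool} $X$ is a set of placed jobs. We write $X_i$ for its jobs of color $i$ and $X_{-i}$ for the others. For a set $Q$ of colors, $X_Q$ and $X_{-Q}$ are defined likewise. The jobs contained in an interval $I$ form $X[I]$, and $U(X)$ is the union of the intervals of the jobs in $X$.

A \emph{price} $\mu$ is a nonnegative function on the points, with finite support. We write $\mu(V)$ for its sum over a set $V$, and $|\mu|$ for its total. The \emph{endpoint price} $\nu_X$ of a pool is obtained by adding $w_j$ to both endpoints of every job $j\in X$. Thus $|\nu_X|=2w(X)$.

For a set $Y$ of jobs of one color, the \emph{surplus} at price $\mu$ is
\[
s(Y,\mu)=\max_{D\subseteq Y}\ \big(w(D)-\mu(U(D))\big),
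\]
and the \emph{demand} $D(Y,\mu)$ is a maximizer, chosen by a fixed rule. A \emph{block} of a one-colored set is a connected component of its overlap graph. We identify a block with the interval that it spans, and its weight is the weight of its jobs. Splitting $D$ into blocks shows that
\begin{equation}\label{eq:surplus}
s(Y,\mu)=\max_{\mathcal I}\sum_{I\in\mathcal I}\big(w(Y[I])-\mu(I)\big),
\end{equation}
where $\mathcal I$ ranges over families of disjoint intervals whose ends are job endpoints. So surpluses and demands can be computed by weighted interval scheduling on $O(n^2)$ intervals. The surplus is nonnegative and convex in $\mu$.

The demand $D=D(Y,\mu)$ has the following properties.
\begin{itemize}
\item[(D1)] For every $O\subseteq Y$, we have $w(O\setminus D)\le\mu(U(O))$. Otherwise, adding $O$ would improve $D$.
\item[(D2)] For every $V\subseteq U(D)$, the jobs of $D$ that meet $V$ weigh at least $\mu(V)$. Otherwise, removing them would improve $D$. In particular, a block $I$ of $D$ weighs at least $\mu(I)$.
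\item[(D3)] $w(D)\le2s(Y,\mu/2)$. Indeed, $\mu(U(D))\le w(D)$, so $D$ has surplus at least $w(D)/2$ at price $\mu/2$.
\end{itemize}

When colors are charged for each other's endpoints, their demands cannot cross.

\begin{claim}\label{cl:nest}
Let $X$ be a pool, $C$ a set of colors, and $\theta>1$. For $i\in C$, let $D_i=D(Y_i,\mu_i)$, where $Y_i\subseteq X_i$ and $\mu_i\ge\theta\nu_{X_\ell}$ for all $\ell\in C\setminus\{i\}$. If two distinct blocks of these demands intersect, then one properly contains the other.
\end{claim}
\begin{proof}
Suppose that a block $I$ of $D_i$ and a block $I'$ of $D_\ell$ violate the claim. Then $i\ne\ell$, and $V=I\cap I'$ contains an end of $I$ and an end of $I'$. As $V$ is a prefix or a suffix of $I$, every job of $D_i$ that meets $V$ has an endpoint in $V$. By (D2), $\nu_{X_i}(V)\ge\mu_i(V)\ge\theta\nu_{X_\ell}(V)$. By symmetry, $\nu_{X_\ell}(V)\ge\theta\nu_{X_i}(V)$. This is impossible, since $\nu_{X_i}(V)>0$.
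\end{proof}

Call a block \emph{top} if no other block of these demands contains it. By Claim~\ref{cl:nest}, the top blocks are pairwise disjoint, and every other block lies in a top block of a different color.

\begin{claim}\label{cl:loo}
Every pool $X$ satisfies $\sum_i s(X_i,2\nu_{X_{-i}})\le2F(X)$.
\end{claim}
\begin{proof}
The sum is at most the total weight of the demands $D(X_i,2\nu_{X_{-i}})$. The jobs of their top blocks are conflict-free, so they weigh at most $F(X)$. By (D2), a top block outweighs all the jobs of other colors that lie inside it. So the remaining blocks also weigh at most $F(X)$.
\end{proof}

\subsection{Resolving Nested Conflicts}\label{sec:rounds}

Set
\[
K=\lceil\log\log c\rceil,\qquad\theta_k=2^{2^k+k+2}\quad(1\le k\le K).
\]
Then $\theta_1=32$ and $\theta_K\ge c$. Algorithm~\ref{alg:rounds} works in $K$ rounds. A \emph{region} is a pair $(I,Q)$ of an interval and a set of colors that are excluded from it. In round $k$, the algorithm outputs the top blocks at $\theta_k$ times the endpoint price, and continues inside them.

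The weight inside these blocks is smaller by a factor of about $\theta_k$, so the next round can afford a multiplier of about $\theta_k^2$. This repeated squaring is the reason that $\log\log c$ rounds suffice.

\begin{algorithm}[ht]
\caption{- Computing conflict-free sets $\A_1,\ldots,\A_K$ from a pool $X$}
\label{alg:rounds}
\begin{algorithmic}[1]
\STATE The only region of round $1$ is $([0^+,T^-],\emptyset)$. All sets $\A_k$ start empty.
\FOR{$k=1$ to $K$}
\FOR{every region $(I,Q)$ of round $k$}
\STATE For every color $i\notin Q$, compute $D\big(X_i[I],\ \theta_k\nu_{X_{-(Q\cup\{i\})}}\big)$.
\FOR{every top block $I'$ of these demands}
\STATE Add the jobs of the block to $\A_k$.
\STATE Make $(I',Q\cup\{\ell\})$ a region of round $k+1$, where $\ell$ is the color of the block.
\ENDFOR
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

By Claim~\ref{cl:nest} and induction, the regions of a round have disjoint intervals, and every $\A_k$ is conflict-free. A region of round $k$ has $|Q|=k-1$.

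\begin{proposition}\label{prop:rounds}
Let $X$ be a pool with colors in a set $C$, where $|C|\le c$. For every $i\in C$, let $X_i^*$ be any set of placed jobs of color $i$, and let $O_i\subseteq X_i^*$. Assume that the sets $U(O_i)$ are pairwise disjoint. Let $a_i$ be the weight of $O_i\cap(\A_1\cup\dots\cup\A_K)$ when Algorithm~\ref{alg:rounds} runs on $X_{-i}\cup X_i^*$. Then
\[
\sum_{i\in C}a_i\ \ge\ \sum_{i\in C}w(O_i)-257\,w(X).
\]
\end{proposition}
\begin{proof}
We call the execution on $X_{-i}\cup X_i^*$ \emph{run $i$}. A region $(I,Q)$ of run $i$ is \emph{open} if $i\notin Q$. Different runs may have very different regions, so we bound the prices in all runs together.

Give every job of $X$ two \emph{tokens}, one at each endpoint, each with the color and weight of the job. For a set $Z$ of tokens, let $w(Z)$ be its weight, and let $Z[V]$ be its tokens located in $V$. Let $Z(I,Q)$ be the set of tokens in $I$ whose color is not in $Q$. Define $Z_k$ as the union of the sets $Z(I,Q\cup\{i\})$, over all $i\in C$ and all open regions $(I,Q)$ of round $k$ of run $i$. Clearly $w(Z_1)\le2w(X)$.

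\begin{claim}\label{cl:shrink}
For $1\le k<K$, we have $w(Z_{k+1})\le\frac{k+2}{\theta_k}\,w(Z_k)$.
\end{claim}
\begin{proof}
An open region of round $k+1$ of run $i$ comes from a top block $I'$ of some color $\ell\ne i$, in an open region $(I,Q)$ of round $k$. It contributes $Z(I',Q')$ to $Z_{k+1}$, where $Q'=Q\cup\{i,\ell\}$ has $k+1$ elements. By (D2), the block weighs at least $\theta_k\,w(Z(I',Q'))$. Its jobs belong to $X$, and both tokens of each of them lie in $Z_k[I']$. Hence
\begin{equation}\label{eq:cert}
w(Z(I',Q'))\le\frac{w(Z_k[I'])}{2\theta_k}.
\end{equation}

Among these pairs $(I',Q')$, choose an inclusion-minimal family $\mathcal F$ whose sets $Z(I',Q')$ cover $Z_{k+1}$. Every member of $\mathcal F$ has a private token, covered by no other member. We show that every point $x$ lies in the intervals of at most $2(k+2)$ members.

List the members whose interval contains $x$, and whose private token is at $x$ or to its right, as $(I_1,Q_1),\ldots,(I_r,Q_r)$, by non-increasing right end. The private token of the $h$-th member lies in $I_1,\ldots,I_{h-1}$ as well. So its color belongs to $Q_1\cap\dots\cap Q_{h-1}$, but not to $Q_h$. Thus the sets $Q_1\cap\dots\cap Q_h$ strictly decrease with $h$. Since $|Q_1|=k+1$, we get $r\le k+2$. The same argument applies to private tokens to the left of $x$.

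Summing \eqref{eq:cert} over $\mathcal F$ now counts each token of $Z_k$ at most $2(k+2)$ times, which proves the claim.
\end{proof}

We have $(k+2)\theta_{k+1}/\theta_k^2=(k+2)2^{-k-1}\le3/4$. So Claim~\ref{cl:shrink} gives $\theta_{k+1}w(Z_{k+1})\le\frac34\theta_kw(Z_k)$, and therefore
\begin{equation}\label{eq:sum}
\sum_{k=1}^K\theta_k\,w(Z_k)\le4\theta_1w(Z_1)\le256\,w(X).
\end{equation}

Now follow a job of $O_i$ through run $i$. In round $1$ it lies in an open region. If it lies in an open region of round $k$, then one of three things happens. It belongs to a top block, and so to $\A_k$. Or it belongs to a block that is not top, and so lies in an open region of round $k+1$. Or it is not demanded, and we say that it is \emph{lost} in round $k$.

Apply (D1) to $O_i[I]$ in every open region $(I,Q)$ of round $k$. It shows that the weight lost in round $k$ of run $i$ is at most $\theta_k\,w(Z_k[U(O_i)])$. The sets $U(O_i)$ are disjoint, so by \eqref{eq:sum} the weight lost in all rounds of all runs is at most $256\,w(X)$.

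It remains to consider the jobs of $O_i$ that lie in an open region of round $K+1$. Such a region comes from a top block $I'$ of round $K$ that consists of jobs of $X$. By (D2), this block weighs at least $\theta_K\,w(O_i[I'])$. So these jobs weigh at most $w(X)/\theta_K\le w(X)/c$ in each run, and at most $w(X)$ in total.
\end{proof}

\subsection{Reducing the Total Weight}\label{sec:filter}

Next we look for a price of total about $F(X)$ at which the colors demand little weight. The price is computed from a random sample of the colors and applied to the others. A player outside the sample therefore cannot change it by deviating.

The endpoint price of a sample leaves little surplus, by Claim~\ref{cl:loo}, but its total is too large. The following claim shows that a small part of it, suitably scaled, would do as well.

\begin{claim}\label{cl:thin}
For every pool $X$ and price $\nu$, there is a price $\mu^*\le4\nu$ such that $|\mu^*|\le4F(X)$ and $s(X_i,\mu^*)\le s(X_i,2\nu)$ for every color $i$.
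\end{claim}
\begin{proof}
Let $g(x)$ be the value of $F$ on the jobs of $X$ that end at or before the point $x$. Let $\pi(x)$ be the jump of $g$ at $x$. Then $|\pi|=F(X)$. The jobs $X_i[I]$ can be added to any conflict-free set that ends before the interval $I$, so $\pi(I)\ge w(X_i[I])$ for all $i$ and $I$.

Scan the supports of $\pi$ and $\nu$ from left to right, starting with an empty stock. At a point $x$, first add $2\pi(x)$ to the stock, and then deposit as much of the stock as possible at $x$, up to $2\nu(x)$. Make a second, separate scan from right to left. Let $\mu^*$ be the sum of the deposits of both scans. Then $\mu^*\le4\nu$ and $|\mu^*|\le4F(X)$.

We claim that $\mu^*(I)\ge\min\{\pi(I),2\nu(I)\}$ for every interval $I$. Assume that $\pi(I)>0$, and let $z$ be a median of $\pi$ on $I$. Suppose that the first scan deposits less than $2\nu(y)$ at some $y\in I$ with $y\ge z$. Then its stock is empty after $y$. It collected at least $\pi(I)$ in $I$ up to $y$, so it deposited at least $\pi(I)$ in $I$. The same holds if the second scan deposits less than $2\nu(y)$ at some $y\in I$ with $y\le z$. If neither happens, then $\mu^*\ge2\nu$ on all of $I$.

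Take a family that attains $s(X_i,\mu^*)$ in \eqref{eq:surplus} and has only positive terms. Each of its intervals satisfies $\mu^*(I)<w(X_i[I])\le\pi(I)$, and hence $\mu^*(I)\ge2\nu(I)$. So the same family shows that $s(X_i,2\nu)\ge s(X_i,\mu^*)$.
\end{proof}

The price $\mu^*$ depends on all the colors, so we cannot use it directly. Algorithm~\ref{alg:filter} learns a substitute from a second sample. We write $(a)_+=\max\{a,0\}$.

\begin{algorithm}[ht]
\caption{- Filtering a pool $X$ with colors in $C$, for an integer $H\ge1$}
\label{alg:filter}
\begin{algorithmic}[1]
\STATE Put each color of $C$ into $R$ independently with probability $1/2$. Let $\nu=\nu_{X_R}$ and $B=C\setminus R$.
\STATE Order $B$ uniformly at random, and draw $t$ uniformly from $\{0,\ldots,|B|\}$. Let $S$ be the first $t$ colors, and let $C'=B\setminus S$.
\STATE By a fixed rule, compute a minimizer $\mu_S$, over $0\le\mu\le4\nu$, of
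\[
G_S(\mu)=|\mu|+\frac1H\sum_{h=1}^H\sum_x\big(\mu(x)-2^{4-h}\nu(x)\big)_++\sum_{i\in S}s(X_i,\mu).
\]
\STATE If $\nu(x)>0$, let $b_S(x)$ be the smallest of the numbers $2^{4-h}\nu(x)$, $1\le h\le H$, that is strictly larger than $\mu_S(x)$. Let $b_S(x)=0$ elsewhere.
\STATE Let $\psi=2b_S$. Return $C'$ and the pool $X'$ with $X'_i=D(X_i,\psi)$ for $i\in C'$.
\end{algorithmic}
\end{algorithm}

Line 3 is a linear program, with one variable for each point in the support of $\nu$, each positive part and each surplus. Equation~\eqref{eq:surplus} gives a polynomial-time separation oracle, so the program can be solved exactly in polynomial time~\cite{GLS}. Line 4 is well defined, since $8\nu(x)>\mu_S(x)$.

The random choices do not depend on the jobs. Each color of $C$ belongs to $C'$ with probability $1/4$, and $\psi$ depends only on the jobs of colors outside $C'$.

\begin{proposition}\label{prop:filter}
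Algorithm~\ref{alg:filter} satisfies
\[
\Ex|\psi|\le40F(X)+2^{6-H}w(X)\qquad\text{and}\qquad\Ex\,w(X')\le20H\,F(X).
\]
\end{proposition}
\begin{proof}
For fixed $R$ and any $S\subseteq B$, let $\Phi(S)=G_S(\mu_S)$. The function $\Phi$ is nonnegative and increasing in $S$. The middle term of $G_S(\mu)$ is at most $|\mu|$, so Claim~\ref{cl:thin} gives
\[
\Phi(B)\le G_B(\mu^*)\le8F(X)+\sum_{i\in B}s(X_i,2\nu_{X_R}).
\]
The event $i\in R$ has probability $1/2$ and is independent of $R\setminus\{i\}$. Hence
\[
\Ex\sum_{i\in B}s(X_i,2\nu_{X_R})=\Ex\sum_{i\in R}s\big(X_i,2\nu_{X_{R\setminus\{i\}}}\big)\le2F(X),
\]
by Claim~\ref{cl:loo} for the pool $X_R$. Thus $\Ex\,\Phi(B)\le10F(X)$.

By construction, $b_S\le2\mu_S+2^{4-H}\nu$. Since $|\mu_S|\le\Phi(B)$ and $|\nu|\le2w(X)$, the first inequality follows. For the second, we show that a color with a large surplus would increase $\Phi$ substantially.

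\begin{claim}\label{cl:marginal}
For $S\subseteq B$ and $i\in B\setminus S$, we have $\Phi(S\cup\{i\})-\Phi(S)\ge s(X_i,b_S)/H$.
\end{claim}
\begin{proof}
Let $e(\mu)=\sum_x(\mu(x)-b_S(x))_+$. The function $G_S-e/H$ is obtained from $G_S$ by deleting one term of the double sum for each $x$, so it is convex. It agrees with $G_S$ near $\mu_S$, because $\mu_S<b_S$ on the support of $\nu$. Therefore $\mu_S$ is a local, and so a global, minimizer of $G_S-e/H$ over $0\le\mu\le4\nu$. For every such $\mu$ we obtain
\[
G_{S\cup\{i\}}(\mu)\ \ge\ \Phi(S)+\frac{e(\mu)}H+s(X_i,\mu)\ \ge\ \Phi(S)+\frac{e(\mu)+s(X_i,\mu)}H.
\]
Changing the price from $\mu$ to $b_S$ lowers the price of any set by at most $e(\mu)$. So $e(\mu)+s(X_i,\mu)\ge s(X_i,b_S)$.
\end{proof}

Fix $R$, and let $S_t$ be the first $t$ colors of $B$. Given $S_t$, the next color is uniform among the remaining $|B|-t$. By (D3) and Claim~\ref{cl:marginal},
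\begin{align*}
\Ex[w(X')\mid R]&\le2H\ \Ex\Big[\sum_{i\in B\setminus S}\big(\Phi(S\cup\{i\})-\Phi(S)\big)\ \Big|\ R\Big]\\
&=2H\sum_{t=0}^{|B|-1}\frac{|B|-t}{|B|+1}\ \Ex\big[\Phi(S_{t+1})-\Phi(S_t)\mid R\big]\ \le\ 2H\,\Phi(B).
\end{align*}
Taking the expectation over $R$ completes the proof.
\end{proof}

\subsection{The Policy and its Equilibrium Inefficiency}

Let $c$ be the number of colors, or $4$ if there are fewer, and set
\[
H_1=\lceil\log c\rceil+6,\qquad H_2=\lceil\log(20H_1)\rceil+6,\qquad L=82+5140H_2.
\]
Note that $L=O(\log\log c)$. The policy filters twice. The first call reduces the total weight from at most $cF(\sigma)$ to $O(\log c)F(\sigma)$ in expectation, and the second reduces it to $O(\log\log c)F(\sigma)$.

\begin{algorithm}[ht]
\caption{- The policy $\Pol$ on a profile $\sigma$}
\label{alg:policy}
\begin{algorithmic}[1]
\STATE Relabel the colors uniformly at random. All ties between colors are broken using the new labels.
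\STATE With probability $1/2$, cover a conflict-free set of weight $F(\sigma)$ and halt.
\STATE Apply Algorithm~\ref{alg:filter} to $\sigma$, $\C$ and $H_1$, obtaining $C_1$ and $X^1$.
\STATE Apply Algorithm~\ref{alg:filter} to $X^1$, $C_1$ and $H_2$, obtaining $C_2$ and $X^2$.
\STATE Apply Algorithm~\ref{alg:rounds} to $X^2$, and draw $k$ uniformly from $\{1,\ldots,K\}$.
\STATE Cover a maximal conflict-free subset of $\sigma$ that contains $\A_k$.
\end{algorithmic}
\end{algorithm}

The policy runs in polynomial time and is non-wasteful. It is fair because of line 1. By line 2, $\val(\sigma)\ge F(\sigma)/2$ in every profile.

\begin{proposition}\label{prop:smooth}
Let $\sigma$ and $\sigma^*$ be any two profiles, and let $O$ be a conflict-free subset of $\sigma^*$. Under Algorithm~\ref{alg:policy},
\[
\sum_{i\in\C}u_i(\sigma_i^*,\sigma_{-i})\ \ge\ \frac1{2K}\Big(\frac{w(O)}{16}-L\,F(\sigma)\Big).
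\]
\end{proposition}
\begin{proof}
Fix the labels, and write $F=F(\sigma)$. Let $\psi_1,\psi_2$ be the prices of the two filters on input $\sigma$. The jobs of one color are conflict-free, so $w(\sigma)\le cF$. Proposition~\ref{prop:filter} gives $\Ex|\psi_1|\le41F$ and $\Ex\,w(X^1)\le20H_1F$. Applying it again, conditionally on the first call and using $F(X^1)\le F$, gives $\Ex|\psi_2|\le41F$ and $\Ex\,w(X^2)\le20H_2F$.

Use the same random choices in lines 3 and 4 for $\sigma$ and for all the profiles $(\sigma_i^*,\sigma_{-i})$. Consider a color $i\in C_2$. It is sampled in neither call, so its deviation changes neither $\psi_1$ nor $\psi_2$, nor the demands of the other colors. After its deviation, line 5 therefore receives $X^2_{-i}\cup X_i^*$, where
\[
X_i^*=D\big(D(\sigma_i^*,\psi_1),\psi_2\big).
\]
Let $O_i$ be the jobs of color $i$ in $O$. Two applications of (D1) give
\[
w(O_i\cap X_i^*)\ge w(O_i)-\psi_1(U(O_i))-\psi_2(U(O_i)).
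\]
The sets $U(O_i)$ are disjoint. Apply Proposition~\ref{prop:rounds} to the pool $X^2$ and the sets $O_i\cap X_i^*$ for $i\in C_2$. It yields
\[
\sum_{i\in C_2}a_i\ \ge\ \sum_{i\in C_2}w(O_i)-|\psi_1|-|\psi_2|-257\,w(X^2).
\]
Each color lies in $C_2$ with probability $1/16$, so the right side has expectation at least $w(O)/16-LF$. Given the choices in lines 3 and 4, each job counted in $a_i$ is covered with probability at least $1/(2K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\sigma^*\in\prod_i\Sigma_i$ and a conflict-free $O\subseteq\sigma^*$ with $w(O)=\OPT$. Let $\sigma$ be drawn from a CCE, and let $W=\Ex[\val(\sigma)]$. Then $\Ex[F(\sigma)]\le2W$. By the equilibrium condition and Proposition~\ref{prop:smooth},
\[
W\ \ge\ \sum_i\Ex[u_i(\sigma_i^*,\sigma_{-i})]\ \ge\ \frac1{2K}\Big(\frac{\OPT}{16}-2LW\Big).
\]
Hence $\OPT\le32(K+L)\,W=O(\log\log c)\,W$.
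\end{proof}

Finiteness of the strategy sets serves only to guarantee that equilibria exist. Proposition~\ref{prop:smooth} holds for all pairs of profiles, so the bound also applies to any equilibrium of the continuous-time games of~\cite{RST} played under $\Pol$.

\section{Lower Bounds for Randomized Policies}\label{sec:lower}

We now show that the doubly logarithmic loss is necessary for non-wasteful policies, and that some unbounded loss is necessary for all policies.

\begin{theorem}\label{thm:lower}
Let $\Pol$ be a policy. The following hold already in games in which every player has at most two jobs and at most two strategies.
\begin{enumerate}
\item[(a)] If $\Pol$ is non-wasteful, then $\pPoA(\Pol,c)=\Omega(\log\log c)$.
\item[(b)] For every $\Pol$, we have $\pPoA(\Pol,c)=\Omega(\sqrt{\log\log c})$.
\item[(c)] If $\Pol$ is non-wasteful and fair, then the bound in (a) holds in $\G_{single}$.
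\end{enumerate}
\end{theorem}
\begin{proof}
We construct a profile in which every useful deviation completes a chain of $d$ nested intervals, and the machine cannot tell which of the $d$ players on the chain has deviated.

\paragraph{The intervals.} Let $d\ge17$, $m=8d^2$ and $M=9d^3$. Define
\[
P_0=1,\qquad N_k=MP_{k-1},\qquad P_k=N_kP_{k-1},\qquad\omega_k=1/P_{k-1}\qquad(1\le k\le d).
\]
Then $N_k=M^{2^{k-1}}$ and $N_k\omega_k=M$. Take $m$ rooted trees of depth $d$, in which every node of level $k-1$ has $N_k$ children. So a tree has $P_k$ nodes of level $k$. Identify the leaves, in order, with consecutive unit intervals, and every node with the union of its leaves. Different trees occupy disjoint parts of the time line.

\paragraph{The players.} For $1\le k\le d$ there are $mP_{k-1}+N_k\le2N_k$ players of level $k$. The jobs of such a player $i$ have the length of a node of level $k$, and their total weight is $\omega(i)=\omega_k$. A player \emph{occupies} a node of its level by placing all of its jobs on it. Every player also has a fixed \emph{home} placement outside the trees, which we specify later.

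The number of players is at most $4N_d\le M^{2^d}$. For large $c$, this is at most $c$ when $d=\lfloor\frac12\log\log c\rfloor$. It therefore suffices to prove bounds of $\Omega(d)$ in (a) and (c), and $\Omega(\sqrt d)$ in (b).

\begin{claim}\label{cl:hard}
For every policy and every choice of home placements, there is a profile $\sigma$ in which each player is at home or occupies a node, together with a node $v_i$ for each home player $i$, of the same level as $i$, such that:
\begin{enumerate}
\item[(i)] the players who occupy nodes weigh at most $md$ in total;
\item[(ii)] the home players weigh between $dM$ and $2dM$ in total;
\item[(iii)] the nodes $v_i$ are pairwise disjoint;
\item[(iv)] $\sum_{i\text{ at home}}\omega(i)\,x_i\le8M$, where $x_i$ is the probability that some job of $i$ is covered after $i$ alone moves to $v_i$.
\end{enumerate}
\end{claim}
\begin{proof}
We choose $\sigma$ at random. Every inner node \emph{selects} one of its children, uniformly and independently. Following the selections from a root gives the \emph{spine} of that tree. Each tree $\tau$ also draws an independent uniform level $\kappa_\tau\in\{1,\ldots,d\}$. The children of its spine node of level $\kappa_\tau-1$ are called \emph{vacant}.

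All selected nodes that are not vacant are occupied. Thus in each tree exactly one selected node, the spine node of level $\kappa_\tau$, is left empty. In each level, the occupied nodes are assigned to players by a uniformly random injection, and the remaining players stay at home.

A tree has $P_{k-1}$ selected nodes of level $k$, and $P_{k-1}\omega_k=1$, which gives (i). Let $g_k$ be the number of trees with $\kappa_\tau=k$. Level $k$ has $N_k+g_k\le2N_k$ home players. They weigh between $M$ and $2M$, which gives (ii).

Fix a tree $\tau$. Move a uniformly random home player of level $\kappa_\tau$ to a uniformly random vacant node of $\tau$, and call the new profile $\sigma'$. Let $\xi_\tau$ be the probability, given the random choices that define $\sigma$, that a job of this player is then covered. We show that $\Ex\,\xi_\tau\le1/d$.

Condition on $\kappa_\tau=k$. We can view the move as redrawing the selection of the spine node of level $k-1$, and filling the newly selected child. After the move, the selections are again uniform and independent, all selected nodes of $\tau$ are occupied, and the injections are again uniform. So the joint distribution of $\sigma'$ and the new spine of $\tau$ does not depend on $k$. The player who moved is the occupant of level $k$ of this spine. The $d$ occupants of the spine have different colors and nested intervals, so their probabilities of having a covered job sum to at most $1$. Averaging over $k$ gives $\Ex\,\xi_\tau\le1/d$.

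Each $g_k$ has mean $8d$ and variance at most $8d$. By Chebyshev's inequality, $g_k<4d$ has probability at most $1/(2d)$. So with probability at least $1/2$, we have $g_k\ge4d$ for all $k$. Conditioned on this event, $\sum_\tau\xi_\tau$ has expectation at most $2m/d=16d$. Fix an outcome in which all $g_k\ge4d$ and $\sum_\tau\xi_\tau\le16d$.

Level $k$ has $g_kN_k\ge2N_k$ vacant nodes. Assign distinct vacant nodes $v_i$ of this level to its home players, uniformly at random. The vacant nodes of a tree are siblings, so (iii) holds. The expectation of the sum in (iv) is at most
\[
\sum_{k=1}^d\frac{2M}{g_k}\sum_{\tau:\,\kappa_\tau=k}\xi_\tau\ \le\ \frac{2M}{4d}\cdot16d\ =\ 8M.
\]
So some assignment satisfies (iv).
\end{proof}

The policy does not see the strategy sets, so we may choose them after $\sigma$ is fixed. Some home players will be \emph{mobile}. A mobile player $i$ has two strategies, staying at home and occupying $v_i$. Every other player has only the strategy $\sigma_i$. By (iii), $\OPT$ is at least the total weight of the mobile players.

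\paragraph{Parts (a) and (b).} Let $0<\beta<1$. Player $i$ has two jobs, of weights $\beta\omega(i)$ and $(1-\beta)\omega(i)$. At home, the first job lies in a private interval that no other job ever meets. The second job starts at time $0$, in a part of the time line reserved for these second jobs. So at most one of them is covered.

Take $\sigma$ from Claim~\ref{cl:hard}. For a home player $i$, let $y_i$ be the probability that its first job is covered in $\sigma$, and let $Y=\sum_{i\text{ at home}}\omega(i)y_i$. By (i),
\begin{equation}\label{eq:val}
\val(\sigma)\le md+1+\beta Y\le M+\beta Y.
\end{equation}
Declare a home player $i$ mobile if $x_i\le\beta y_i$. Its deviation yields at most $\omega(i)x_i\le\beta\omega(i)y_i\le u_i(\sigma)$, so $\sigma$ is an NE. By (iv), the home players that are not mobile contribute at most $8M/\beta$ to $Y$. Also, the first jobs of all home players can be covered together. Hence
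\begin{equation}\label{eq:opt}
\OPT\ge\max\{\,Y-8M/\beta,\ \beta dM\,\}.
\end{equation}

For (a), let $\beta=16/d$. A non-wasteful policy has $y_i=1$ for all home players, so $dM\le Y\le2dM$. Then \eqref{eq:val} and \eqref{eq:opt} give $\val(\sigma)\le33M$ and $\OPT\ge dM/2$. The ratio is at least $d/66$.

For (b), let $\beta=3/\sqrt d$. If $\beta Y\le16M$, then $\val(\sigma)\le17M$, and the ratio is at least $\beta d/17$. Otherwise $\OPT\ge Y/2$ and $\val(\sigma)\le\frac{17}{16}\beta Y$, and the ratio is at least $8/(17\beta)$. In both cases it is at least $\sqrt d/7$.

\paragraph{Part (c).} Now every player has one job. Let $r=\lfloor d/16\rfloor\ge d/32$. Split the players of each level into as few groups of size at most $r$ as possible. Each group has a private interval, which is the home of all its members. Take $\sigma$ from Claim~\ref{cl:hard}.

In every group with a member at home, a non-wasteful policy covers exactly one home player. By fairness, each home player is covered with probability at least $1/r\ge16/d$. Declare a home player $i$ mobile if $x_i\le16/d$. Then $\sigma$ is an NE, and (ii) and (iv) give $\OPT\ge dM/2$. The home intervals of level $k$ contribute at most $(2N_k/r+1)\omega_k\le3M/r$ to the value of $\sigma$. So $\val(\sigma)\le md+3dM/r\le97M$, and the ratio is at least $d/194$.
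\end{proof}

\section{Extension: Parallel Machines}

A station may be able to activate $q$ beams at once. The players still choose only the intervals, and a set of jobs can be covered if at every point it contains jobs of at most $q$ colors. The optimum and the price of anarchy are defined with respect to these sets.

\begin{theorem}\label{thm:beams}
For every number $q$ of identical parallel machines, there is a randomized polynomial-time policy with $\PoA(\Pol,c)=O(\log\log c)$. The constant does not depend on $q$.
\end{theorem}
\begin{proof}
Assign every color to a machine, uniformly and independently. Run Algorithm~\ref{alg:policy} on each machine, with the parameters given by the total number of colors. Let $\bar F(\sigma)$ be the expected sum, over the machines, of the value of $F$ on the jobs assigned to them. Then $\bar F(\sigma)\le2\val(\sigma)$.

Let $O$ be the covered set of an optimal profile $\sigma^*$, and split each color of $O$ into blocks. Keep a block if no other block assigned to the same machine contains its left end. At most $q-1$ other blocks contain this point, and they have other colors. So each block is kept with probability at least $(1-1/q)^{q-1}\ge1/e$. If two blocks intersect, then one contains the left end of the other. Hence the kept jobs are conflict-free on each machine.

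Apply Proposition~\ref{prop:smooth} to the kept jobs of each machine, sum over the machines, and average over the assignment. This gives
\[
\sum_iu_i(\sigma_i^*,\sigma_{-i})\ge\frac1{2K}\Big(\frac{\OPT}{16e}-L\,\bar F(\sigma)\Big).
\]
As in the proof of Theorem~\ref{thm:main}, every CCE is within a factor $32e(K+L)$ of the optimum.
\end{proof}

\section{Conclusion and Directions for Future Work}

Almost all of the linear price of anarchy of interval scheduling games is due to the policy of the machine. A deterministic policy cannot do better than order $\sqrt c$, while a randomized one achieves $O(\log\log c)$ without payments and without knowing the constraints of the players. For arbitrary strategy sets, this order is optimal among non-wasteful policies.

Several questions remain open. For policies that may be wasteful, our bounds are $\Omega(\sqrt{\log\log c})$ and $O(\log\log c)$, and we do not know whether rejecting jobs on purpose improves the order. In $\G_{window}$ the upper bound applies but Theorem~\ref{thm:lower} does not, so a constant guarantee for all mixed equilibria is still possible there. Finally, it would be interesting to find the best price of anarchy among policies that guarantee a pure Nash equilibrium when players own several jobs.

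\end{document}
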